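# On the Sample Complexity of PAC Learning Against Arbitrary Adversary Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who may rewrite a constant fraction of a training set prevents PAC learning, while one who may rewrite only a minority of the data sources does not. We determine what happens under every other restriction on the corrupted positions. The adversary is given an arbitrary family of index sets and chooses one of them after seeing the data.

We show that the minimax excess risk for VC dimension $d$ and confidence $1-\delta$ equals, up to universal constants, a quantity from distributed computing. It is the least $\epsilon$ for which some Byzantine masking quorum system survives with probability $1-\delta e^{-d}$ when each index crashes independently with probability $\frac12-\epsilon$. The result has no logarithmic factors and makes no assumption on the family. It also yields a necessary and sufficient condition for agnostic learnability. Realizable learnability is characterized by a different threshold, and the two notions are not equivalent.

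## 1 Introduction

Whether one can learn from corrupted data depends on where the corruptions may lie. If they can occupy any constant fraction of the sample, the excess risk stays bounded away from zero (Kearns & Li, 1993; Bshouty et al., 2002). Konstantinov et al. (2020) showed that the same amount of corruption is tolerable when it is confined to a minority of large sources. They asked what makes this possible, and proved that the learner has to use the grouping of the data.

A partition into sources is only one kind of knowledge about corruptions. An example may pass through a collector, an annotator and a server, any of which could alter it. Faults may come in bursts, and audits may limit the damage within each source. All these situations are described by an *adversary structure*: the family of index sets that can be corrupted together. This suggests the general form of the question. *Against which adversary structures is PAC learning possible, and at what rate?*

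*Our main result determines the agnostic minimax rate for every adversary structure, VC dimension and confidence level, up to universal constants (Theorem 1).* The rate is given by the availability of the best masking quorum system for the structure. The upper bound holds for all classes of dimension $d$, and one fixed class attains it for all structures. Every other class of dimension $d$ attains it within a factor $O(\sqrt{\log(ed)})$.

Two consequences follow. First, we obtain an exact criterion for learnability, which is the same for all nontrivial VC classes. Second, sharp rates for concrete models reduce to calculations about random sets. We carry these out for disjoint sources, up to the breakdown point, and for a model of overlapping sources.

We prove two further theorems. The first locates the obstruction to learning: outside a small fixed set of examples, the adversary can hide even the bias of one coin (Theorem 2). The second characterizes realizable learnability, which can hold when agnostic learnability fails (Theorem 3).

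## 2 Related work

Konstantinov et al. (2020) consider $N$ sources of size $m$, of which a fraction $\alpha<1/2$ is corrupted. Against their flexible-set adversary they obtain excess risk
$$O\Big(\sqrt{d/(Nm)}+\alpha^{1/4}/\sqrt m+\alpha\sqrt{(d+\log N)/m}\Big),$$
and a lower bound $\Omega(\sqrt{d/(Nm)}+\alpha/m)$.

Qiao & Valiant (2018) prove a lower bound $\Omega(\alpha/\sqrt m)$ for estimating a coin from untrusted batches. Jain & Orlitsky (2020) reach $O(\alpha\sqrt{\log(1/\alpha)/m})$ for VC classes, provided $\alpha\le0.4$ and $N\gtrsim d\log(m/\alpha)/\alpha^2$. Minsker (2018) gives related uniform bounds for estimators built from block averages.

Other particular structures include a small verified sample (Charikar et al., 2017) and corrupted vertices of a random graph (Acharya et al., 2022). Blanc (2026) obtains optimal errors for unstructured noise. Blanc & Valiant (2024) allow a general cost for changing one example into another, but treat all positions alike. These works do not cover arbitrary families of corruptible positions.

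General adversary structures come from secure computation (Hirt & Maurer, 2000) and from the fail-prone systems of Malkhi & Reiter (1998), who introduced masking quorums. Availability under random crashes was studied by Peleg & Wool (1995) and Malkhi et al. (2000). We know of no earlier link between this quantity and sample complexity.

Our proofs borrow several ideas:

- Compression of set families (Kleitman, 1966; Chung et al., 1986).
- Sequential couplings (Marton, 1996) and soft covering (Wyner, 1975).
- Bounding selection bias by information (Russo & Zou, 2016), and conditioning on random coordinates (Raghavendra & Tan, 2012).
- Passing to a well-behaved component of a measure (Austin, 2018).
- Strong data processing (Ahlswede & Gács, 1976) and reverse hypercontractivity (Borell, 1982).

## 3 Preliminaries

### 3.1 Notation and background

We consider labels in $\{-1,1\}$ and the zero-one loss. The loss of $h$ on an example $z$ is $\ell_h(z)$, and its risk under $\mathcal D$ is $\mathcal R(h)$. Excess risk is measured against $\inf_{h\in\mathcal H}\mathcal R(h)$. To avoid measurability questions, $\mathcal H$ is countable. The letters $c,C$ denote positive universal constants.

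We identify subsets of $[n]$ with vectors in $\{0,1\}^n$. Thus the loss vector $L_h(S)$ on a sample $S$ is also the set of mistakes of $h$. For $w\in[0,1]^n$, let $\mu_w$ be the law of a set that contains each $i$ independently with probability $w_i$. We write $\mu_p$ if all $w_i$ equal $p$.

If $\mathcal H$ has VC dimension $d\ge1$ and the $z_i$ are i.i.d., then
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i w_i\big(\ell_h(z_i)-\mathcal R(h)\big)\Big|\le\sqrt v\,\|w\|_2\qquad\text{for all }w\in\mathbb R^n,\tag{1}$$
with $v=Cd$. This standard bound follows from symmetrization, Dudley's integral and the covering bound of Haussler (1995), applied to the empirical measure with weights proportional to $w_i^2$.

### 3.2 Adversary structures

**Definition 1 (Adversary).** An *adversary structure* is a nonempty family $\mathcal B$ of subsets of $[n]$ that is closed under taking subsets. A *$\mathcal B$-adversary* sees a clean sample $S'\sim\mathcal D^n$ and returns a sample $S$ with $\{i:S_i\ne S_i'\}\in\mathcal B$.

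The flexible-set adversary of Konstantinov et al. is the case where $\mathcal B$ consists of the sets meeting at most $\alpha N$ sources. We put
$$\mathcal B^2=\{B\cup B':B,B'\in\mathcal B\}.$$
Two samples can be corrupted into the same sample exactly when they differ on a set in $\mathcal B^2$.

**Definition 2 (Minimax excess risk).** $\mathcal E_\delta(\mathcal H,\mathcal B)$ is the infimum of all $\eta\geq0$ for which some learner has excess risk at most $\eta$ with probability at least $1-\delta$, for every $\mathcal D$ and every $\mathcal B$-adversary. Restricting to realizable $\mathcal D$ defines $\mathcal E^{\rm re}_\delta(\mathcal H,\mathcal B)$.

The learner knows $\mathcal B$ and may be randomized and improper. We call $\mathcal H$ *learnable against a sequence* $(\mathcal B_n)$ if the corresponding risk tends to zero for every $\delta>0$.

### 3.3 Quorum systems

**Definition 3 (Masking family).** A family $\mathcal Q$ of subsets of $[n]$ is *masking* for $\mathcal B$ if $Q\cap Q'\notin\mathcal B^2$ for all $Q,Q'\in\mathcal Q$.

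This is the consistency condition of Malkhi & Reiter. It is preserved by adding supersets, so we may take $\mathcal Q$ upward closed. Then $\mu_p(\mathcal Q^c)$ is the probability that no quorum survives when indices crash independently with probability $1-p$.

**Definition 4 (Quorum margin).** For $0\le\epsilon\le\frac12$ and $\kappa\ge1$, let
$$F_{\mathcal B}(\epsilon)=\min_{\mathcal Q\text{ masking}}\mu_{1/2+\epsilon}(\mathcal Q^c),\qquad \gamma_{\mathcal B}(\kappa)=\min\{\epsilon:F_{\mathcal B}(\epsilon)\le e^{-\kappa}\}.$$
If no such $\epsilon$ exists, set $\gamma_{\mathcal B}(\kappa)=\frac12$.

We usually omit the subscript. The function $F$ is continuous and nonincreasing. Also $F(0)\ge\frac12$, because a set and its complement cannot both be quorums. Hence $F(\epsilon)\ge e^{-\kappa}$ for all $\epsilon\le\gamma(\kappa)$.

## 4 Sample Complexity of Learning Against an Adversary Structure

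We state the main theorem, evaluate it in two models, and then describe the learner.

### 4.1 Main result

**Theorem 1.** *Let $\mathcal B$ be any adversary structure on $[n]$. Let $d\ge1$, $0<\delta\le1/20$ and $\kappa=d+\log(1/\delta)$.*

*(a) Every class of VC dimension $d$ satisfies*
$$\mathcal E_\delta(\mathcal H,\mathcal B)\le C\,\gamma_{\mathcal B}(\kappa).$$
*The learner is deterministic and proper.*

*(b) There is a class $\mathcal H_d$ of VC dimension $d$, depending only on $d$, with*
$$\mathcal E_\delta(\mathcal H_d,\mathcal B)\ge c\,\gamma_{\mathcal B}(\kappa).$$

*(c) Every class of VC dimension $d$ satisfies*
$$\mathcal E_\delta(\mathcal H,\mathcal B)\ge c\,\gamma_{\mathcal B}(\kappa)/\sqrt{\log(ed)}.$$

The proof is in Appendices B and C.

**Corollary 1.** *A class of VC dimension $1\le d<\infty$ is agnostically learnable against $(\mathcal B_n)$ if and only if $F_{\mathcal B_n}(\epsilon)\to0$ for every $\epsilon\in(0,\frac12]$.*

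*Proof.* By (a) and (c), learnability means that $\gamma_{\mathcal B_n}(\kappa)\to0$ for all large $\kappa$. Since $F$ is nonincreasing, this is the stated condition. ∎

**Discussion.** Learning is possible exactly when the examples, viewed as servers, support a masking quorum system that withstands every crash rate below one half. For a fixed structure, the hypothesis class and the confidence enter only through the required availability $1-\delta e^{-d}$.

The upper and lower bounds concern the same $\mathcal B$. This matters, because allowing the adversary two sets instead of one can make a learnable problem unlearnable.

Part (a) uses only inequality (1). It therefore extends to any loss in $[0,1]$ satisfying (1), with $v$ in place of $d$.

### 4.2 Rates of convergence

**Corollary 2 (Disjoint sources).** *Suppose the adversary may corrupt any $b=\alpha N<N/2$ of $N$ sources of size $m$. Let $N_0=N-2b$. Then, up to universal constants,*
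$$\gamma(\kappa)\asymp\min\Big\{1,\ \sqrt{\frac{\kappa}{N_0m}}+\alpha\sqrt{\frac{\log(eN/N_0)}{m}}\Big\}.$$

For $\alpha$ bounded away from $\frac12$, the rate is $\sqrt{\kappa/(Nm)}+\alpha/\sqrt m$. Near $\frac12$, the effective number of sources is $N-2b$, which can be far below the number of clean ones.

**Corollary 3 (Overlapping sources).** *Let each example pass through $r$ stages with $N\ge3$ parties per stage, with one example for each of the $n=N^r$ routes. The adversary controls up to $N/3$ parties per stage and may rewrite every example they handle. Then, with constants depending only on $r$,*
$$\gamma(\kappa)\asymp\min\{1,\sqrt{(\kappa+N)/n}\}.$$

Here about $1-(2/3)^r$ of the data can be corrupted, and for $r\ge2$ no party need hold a clean dataset. Both corollaries are proved in Appendix D.

### 4.3 Proof sketch for Theorem 1(a)

**Step 1.** Fix a masking family $\mathcal Q$ and $\epsilon\le\frac14$. Say that $x\in\{0,1\}^n$ *certifies* $r\in[0,1]$ if $\mu_w(\mathcal Q)>\frac12$ for both vectors
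$$w=(\tfrac12+\epsilon)\mathbf 1\pm\tfrac1{24}(x-r\mathbf 1).$$
The masking property forces vectors that differ on a set in $\mathcal B^2$ to certify values within $48\epsilon$ of each other.

> **Algorithm 1.**
> **Input:** the corrupted sample $S$.
> 1. For each loss vector $x=L_h(S)$, let $\hat r(x)$ be a value certified by some vector that differs from $x$ on a set in $\mathcal B$. If there is none, let $\hat r(x)=1$.
> 2. Output an $h\in\mathcal H$ minimizing $\hat r(L_h(S))$.

**Step 2.** It remains to show that the clean vector $L_h(S')$ certifies $\mathcal R(h)$ for all $h$ at once. This is a uniform law for an arbitrary event $\mathcal Q$ in place of an empirical average. A union bound over loss patterns would cost $d\log n$, which gives neither the sharp rate nor Corollary 1.

The next lemma avoids this cost. After a constant amount of noise, the loss vector of any data-dependent hypothesis is within relative entropy $O(d)$ of a product measure.

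**Lemma 1 (Selection lemma).** *Let $\mathcal U$ be a countable class of functions into $[-1,1]$ such that, under $\mathcal D^n$,*
$$\mathbb E\sup_{u\in\mathcal U}\sum_iw_iu(z_i)\le\sqrt v\,\|w\|_2\quad\text{for all }w\in\mathbb R^n.$$
*Let $0<a\le\frac15\sqrt{p(1-p)}$, and suppose $p+au$ takes values in $[0,1]$ for all $u\in\mathcal U$. Let a sample $Z=(z_i)_{i\le n}$ and a function $u\in\mathcal U$ have any joint law, and put $b=\mathrm{KL}(Z\|\mathcal D^n)$. Given $(Z,u)$, draw independent bits $Y_i$ with means $p+au(z_i)$. Then, for an independent uniformly random $I\subseteq[n]$,*
$$\mathbb E_I\,\mathrm{KL}(Y_I\|\mu_p^I)\le v+b.$$

The proof reveals the bits $Y_i$ in random order. The rate at which relative entropy accumulates is bounded by a relative entropy of the same kind, and the resulting inequality closes without any dependence on $n$.

## 5 Hardness of Learning Against an Adversary Structure

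### 5.1 Where does the hardness come from?

The condition $F(\epsilon)\ge e^{-d}$ says only that the adversary can confuse two coins with exponentially small probability. A lower bound for learning needs constant probability.

For Theorem 1(b), we hide the rare event among $2^d$ independent hypotheses. A general class need not contain such hypotheses, so part (c) uses the following theorem. Let $\mathcal B_E=\{B:B\setminus E\in\mathcal B\}$ be the structure in which the adversary also controls $E$.

**Theorem 2.** *Let $\kappa\ge1$ and $0<\epsilon\le\frac14$, and suppose $F_{\mathcal B}(\epsilon)\ge e^{-\kappa}$. Then there is a set $E\subseteq[n]$ with*
$$|E|\le\frac{72\kappa}{\epsilon^2}\qquad\text{and}\qquad F_{\mathcal B_E}\Big(\frac{\epsilon}{128\sqrt{\log(e\kappa)}}\Big)\ge\frac25.$$

The proof is in Appendix E. The set $E$ does not depend on the data. At the slightly smaller bias, and with constant probability, the learner is thus no better off than with $|E|$ trusted examples alone.

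### 5.2 Is realizable learning easier?

For $\kappa>0$ let
$$\zeta_{\mathcal B}(\kappa)=\min\{p:\mu_p(\mathcal B^2)\le e^{-\kappa}\},$$
or $1$ if there is no such $p$. A union of $r$ independent random sets lies in $\mathcal B^2$ only if each of them does. Hence $\zeta(r\kappa)\le r\zeta(\kappa)$ for positive integers $r$.

**Theorem 3.** *Let $\mathcal H$ have VC dimension $2\le d<\infty$, and let $\delta,\kappa$ be as in Theorem 1. For every $\mathcal B$,*
$$c\,\zeta(\kappa)\le\mathcal E_\delta^{\rm re}(\mathcal H,\mathcal B)\le C\min\big\{\zeta(\kappa)\log(en),\ \sqrt{\zeta(\kappa)}\big\}.$$
*In particular, $\mathcal H$ is realizably learnable against $(\mathcal B_n)$ if and only if $\zeta_{\mathcal B_n}(1)\to0$.*

The proof is in Appendix F.

**Analysis.** Fix $m$ and $1\le b<m/2$, and let the adversary change up to $b$ examples in *each* of $N$ sources of size $m$. Then $\mu_p(\mathcal B^2)=\mathbb P(\mathrm{Bin}(m,p)\le2b)^N$. For fixed $\kappa$, the threshold $\zeta(\kappa)$ is therefore of order $N^{-1/(2b+1)}$, and realizable learning is possible as $N\to\infty$.

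Agnostic learning is impossible in the same model. For small enough $\epsilon=\epsilon(m)>0$, the quantile coupling makes $\mathrm{Bin}(m,\frac12+\epsilon)$ and $\mathrm{Bin}(m,\frac12-\epsilon)$ differ by at most one. In each source, take initial segments of these lengths in a common random order. This couples $\mu_{1/2+\epsilon}$ and $\mu_{1/2-\epsilon}$ with at most one difference per source. Lemma 2(b) below gives $F(\epsilon)\ge\frac12$ for every $N$, and Corollary 1 applies.

## 6 Conclusion

We determined the agnostic minimax rate against every adversary structure and identified it with the availability of masking quorum systems. We also gave exact criteria for agnostic and realizable learnability, and showed that they differ.

Some questions remain. We do not know whether the factor $\sqrt{\log(ed)}$ for individual classes can be removed, and the realizable rate is determined only up to a logarithm. Our lower bounds let the adversary choose its set after seeing the data, so they do not settle the fixed-set model. Finally, Algorithm 1 is not computationally efficient in general.

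## A Basic tools

A random variable inside $\mathrm{KL}$ stands for its law, and $\mathrm{kl}$ denotes the divergence between Bernoulli laws. We use the chain rule, convexity, data processing and Pinsker's inequality, together with
$$2(s-t)^2\le\mathrm{kl}(s\|t)\le\frac{(s-t)^2}{t(1-t)}$$
and the variational formula $\log\mathbb E_\mu e^f=\sup_\lambda\{\mathbb E_\lambda f-\mathrm{KL}(\lambda\|\mu)\}$.

If $\lambda(A)\ge\frac12$ and $\mu(A)\le e^{-\kappa}$ with $\kappa\ge1$, then
$$\mathrm{KL}(\lambda\|\mu)\ge-\tfrac12\log\big(4e^{-\kappa}(1-e^{-\kappa})\big)\ge\kappa/30.\tag{2}$$

Let $T_\rho$ be the channel that independently keeps each bit with probability $\rho$ and otherwise replaces it by a fair bit. For a product measure $\mu$,
$$\mathrm{KL}(\nu T_\rho\|\mu T_\rho)\le\rho\,\mathrm{KL}(\nu\|\mu).\tag{3}$$
Indeed, the left side is at most $\mathbb E\,\mathrm{KL}(\nu_K\|\mu_K)$, where $K$ is the set of kept bits. By convexity, the chain-rule term of each $i\in K$ is at most the $i$th term of $\mathrm{KL}(\nu\|\mu)$.

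**Lemma 2.**

*(a) If $\mathcal Q$ is masking and $\{i:w_i+w_i'>1\}\in\mathcal B^2$, then $\mu_w(\mathcal Q)+\mu_{w'}(\mathcal Q)\le1$.*

*(b) The maximum of $\mathbb P(X\triangle Y\in\mathcal B^2)$ over couplings of $X\sim\mu_{1/2+\epsilon}$ and $Y\sim\mu_{1/2-\epsilon}$ lies between $F(\epsilon)$ and $2F(\epsilon)$.*

*(c) For $r,\kappa\ge1$ we have $\gamma(r\kappa)\le30r\,\gamma(\kappa)$.*

*Proof.* (a) Couple the two sets coordinatewise so that they never share an index with $w_i+w_i'\le1$. Their intersection is in $\mathcal B^2$, so at most one of them is in $\mathcal Q$.

(b) If $X\triangle Y\in\mathcal B^2$, then $X$ and $Y^c$ are not both quorums. This gives the upper bound.

By max-flow min-cut, the maximum equals the minimum of $\mu_{1/2+\epsilon}(\mathcal V^c)+\mu_{1/2-\epsilon}(\mathcal W^c)$ over *separated* families. These are the families with $X\triangle Y\notin\mathcal B^2$ for all $X\in\mathcal V$ and $Y\in\mathcal W$.

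Take a minimizing pair and an index $i$. Replace each $X\in\mathcal V$ by $X\cup\{i\}$ unless that set is already in $\mathcal V$. Likewise replace each $Y\in\mathcal W$ by $Y\setminus\{i\}$ unless it is already in $\mathcal W$. Neither family loses measure.

The families also stay separated. If a new pair differs at $i$, its symmetric difference contains that of its preimages. If both sets contain $i$, then both $Y$ and $Y\setminus\{i\}$ were in $\mathcal W$, so some old pair had the same symmetric difference. The case where neither contains $i$ is symmetric.

After finitely many such steps, $\mathcal V$ is upward closed. Let $\mathcal Q=\{Q\in\mathcal V:Q^c\in\mathcal W\}$. For $Q,Q'\in\mathcal Q$, the sets $Q\cup Q'^c\in\mathcal V$ and $Q'^c\in\mathcal W$ have symmetric difference $Q\cap Q'$. So $\mathcal Q$ is masking, and the minimum is at least $\mu_{1/2+\epsilon}(\mathcal Q^c)\ge F(\epsilon)$.

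(c) Let $\epsilon=\gamma(\kappa)$ and $\rho=1/(30r)$. We may assume $\epsilon/\rho<\frac12$. Let $\mathcal Q$ attain $F(\epsilon)$, and put $\mathcal Q'=\{X:T_\rho\mathbf 1_{\mathcal Q}(X)>\frac12\}$. This family is masking by (a).

Let $\mu=\mu_{1/2+\epsilon/\rho}$ and $\nu=\mu(\cdot\mid\mathcal Q'^c)$. Then $\nu T_\rho(\mathcal Q^c)\ge\frac12$, while $\mu T_\rho(\mathcal Q^c)\le e^{-\kappa}$. By (2) and (3), $\kappa/30\le\rho\log(1/\mu(\mathcal Q'^c))$. Hence $\mu(\mathcal Q'^c)\le e^{-r\kappa}$. ∎

**Lemma 3.** *Let $(\mathcal D,Z)$ and $(\tilde{\mathcal D},\tilde Z)$ be jointly distributed with finite support, where $Z\mid\mathcal D\sim\mathcal D^n$ and $\tilde Z\mid\tilde{\mathcal D}\sim\tilde{\mathcal D}^n$. Suppose that with probability more than $2\delta$ the samples differ on a set in $\mathcal B^2$, and no classifier has excess risk below $\eta$ under both distributions. Then $\mathcal E_\delta\ge\eta$. If all the distributions are realizable, then $\mathcal E^{\rm re}_\delta\ge\eta$.*

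*Proof.* On this event, corrupt both samples into a common one, and run the learner with the same internal randomness. It has excess risk at least $\eta$ in one of the two experiments. So one experiment fails with probability more than $\delta$. Averaging fixes a distribution, and choosing the most damaging corruption of each clean sample gives a deterministic adversary. ∎

## B Proof of Theorem 1(a)

### B.1 Proof of Lemma 1

Assume $b<\infty$. For disjoint $I,J\subseteq[n]$, define
$$k(I,J)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_I\mid Z_J)\,\big\|\,\mu_p^I\big).$$
This is finite, since $\mu_p$ has full support. We claim that for pairwise disjoint $I,J,M$,
$$\sum_{i\in M}\big[k(I\cup\{i\},J)-k(I,J)\big]\le\tfrac3{25}\big(v+b+k(I,J\cup M)\big).\tag{4}$$

For $i\in M$, let $w_i=\mathbb E[u(z_i)\mid Y_I,Z_J]$. By the chain rule, the $i$th summand equals $\mathbb E\,\mathrm{kl}(p+aw_i\|p)$, which is at most $\mathbb Ew_i^2/25$.

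Fix a value of $(Y_I,Z_J)$ with $w\ne0$. Let $\lambda$ be the conditional law of $Z_M$, and set
$$\Psi(Z_M)=\sup_{u'\in\mathcal U}\sum_{i\in M}\frac{w_i}{\|w\|_2}u'(z_i).$$
Then $\|w\|_2\le\mathbb E_\lambda\Psi$. Under $\mathcal D^M$, the mean of $\Psi$ is at most $\sqrt v$. Changing $z_i$ changes $\Psi$ by at most $2|w_i|/\|w\|_2$, so the bounded differences inequality gives $\log\mathbb Ee^{s(\Psi-\mathbb E\Psi)}\le s^2/2$. The variational formula now yields
$$\|w\|_2\le\sqrt v+\sqrt{2\,\mathrm{KL}(\lambda\|\mathcal D^M)},\qquad\text{so}\qquad\|w\|_2^2\le3\big(v+\mathrm{KL}(\lambda\|\mathcal D^M)\big).$$
Averaging over $(Y_I,Z_J)$,
$$\mathbb E\,\mathrm{KL}(\lambda\|\mathcal D^M)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_M\mid Z_J)\|\mathcal D^M\big)+\mathrm I(Z_M;Y_I\mid Z_J).$$
The first term is at most $b$. The mutual information equals $k(I,J\cup M)-k(I,J)$, and $k(I,J)\geq0$. This proves (4).

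Now place each index independently in $I$ with probability $t$, in $J$ with probability $s$, and in neither with probability $g=1-s-t>0$. Let $K(s,t)=\mathbb Ek(I,J)$. This is a polynomial with $K(s,0)=0$ and
$$\partial_tK=\sum_i\mathbb E\big[k(I\cup\{i\},J)-k(I,J)\ \big|\ i\notin I\cup J\big].$$
Put each remaining index in $M$ with probability $\frac12$. Averaging (4) gives
$$\tfrac g2\,\partial_tK(s,t)\le\tfrac3{25}\big(v+b+K(s+\tfrac g2,t)\big).$$
Let $A=\sup_{s,t}(1-s-t)K(s,t)$, which is finite. Then $K(s+\frac g2,t)\le2A/g$, and hence
$$\partial_tK\le\frac{v+b+2A}{4g^2}.$$
Integrating in $t$ gives $gK\le(v+b+2A)/4$. Taking the supremum shows $A\le(v+b)/2$. Therefore $K(0,\frac12)\le2A\le v+b$. ∎

### B.2 Analysis of Algorithm 1

Take $v$ from (1). Let $\kappa_0=30(v+\log(1/\delta))$ and $\epsilon=\gamma(\kappa_0)$. By Lemma 2(c), $\epsilon\le C\gamma(\kappa)$. We may assume $\epsilon\le\frac14$, since otherwise the claim is trivial. Let $\mathcal Q$ attain $F(\epsilon)\le e^{-\kappa_0}$.

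Let $\Omega$ be the event that $L_h(S')$ fails to certify $\mathcal R(h)$ for some $h$, and suppose $\mathbb P(\Omega)>0$. We apply Lemma 1 with
$$\mathcal U=\{\pm(\ell_h-\mathcal R(h)):h\in\mathcal H\},\qquad p=\tfrac12+\epsilon,\qquad a=\tfrac1{12}.$$
Let $Z$ be $S'$ conditioned on $\Omega$, and let $u$ witness the failure. Then $b=\log(1/\mathbb P(\Omega))$.

Complete $Y_I$ to a vector $Y'$ using fresh bits of mean $p$. Lemma 1 and data processing give $\mathrm{KL}(Y'\|\mu_p)\le v+b$. Given $(Z,u)$, the bits of $Y'$ are independent with means $p+u(z_i)/24$. By the choice of $u$, we have $\mathbb P(Y'\notin\mathcal Q)\ge\frac12$. Now (2) gives $\kappa_0/30\le v+b$, that is, $\mathbb P(\Omega)\le\delta$.

Suppose next that $x$ certifies $r$, that $x'$ certifies $r'$, and that $x\triangle x'\in\mathcal B^2$. Use the plus sign for $x$ and the minus sign for $x'$. Outside $x\triangle x'$, the coordinates of the two vectors sum to $1+2\epsilon-(r-r')/24$. By Lemma 2(a), this number must exceed $1$. Exchanging the roles gives $|r-r'|<48\epsilon$.

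Outside $\Omega$, the vector $L_h(S')$ is a candidate in the first step of the algorithm. Any other candidate differs from it on a set in $\mathcal B^2$. So $|\hat r(L_h(S))-\mathcal R(h)|<48\epsilon$ for every $h$ and every adversary, and the excess risk is at most $96\epsilon$. ∎

## C Proof of Theorem 1(b) and (c)

### C.1 The confidence term

Take a point on which two hypotheses disagree, and give it label $1$ with probability $\frac12\pm\epsilon$, where $\epsilon=\gamma(\log\frac1{3\delta})$. Then $F(\epsilon)\ge3\delta$, so Lemmas 2(b) and 3 give $\mathcal E_\delta\ge2\epsilon$. By Lemma 2(c), every class with $d\ge1$ satisfies
$$\mathcal E_\delta\ge c\,\gamma(\log(1/\delta)).\tag{5}$$
Since $\gamma(\kappa)\le60\max\{\gamma(d),\gamma(\log(1/\delta))\}$, it suffices to prove (b) and (c) with $\gamma(d)$ in place of $\gamma(\kappa)$.

### C.2 Part (b)

Let $M=2^d-1$. Let $\mathcal H_d$ consist of the coordinate functions $x_0,\dots,x_M$ on $\{-1,1\}^{M+1}$. Its VC dimension is $d$. For $d<100$, the claim follows from (5) and Lemma 2(c). Otherwise let $t=d/100$ and $\epsilon=\gamma(t)\ge c\gamma(d)$.

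Condition the coupling of Lemma 2(b) on success. This gives a pair $(X,Y)$ with $X\triangle Y\in\mathcal B^2$ always. Its marginals are bounded pointwise by $e^t\mu_{1/2+\epsilon}$ and $e^t\mu_{1/2-\epsilon}$.

**Making one marginal exact.** Let $f_i=\mathbb P(X_i=1\mid X_{<i})-\frac12-\epsilon$. The chain rule and Pinsker's inequality give $\sum_i\mathbb Ef_i^2\le t/2$. Using one fresh uniform variable per index for both bits, draw $X_i'$ and $Y_i'$ with conditional means
$$\tfrac12+\tfrac18\big(X_i-\tfrac12+\epsilon-f_i\big)\qquad\text{and}\qquad\tfrac12+\tfrac18\big(Y_i-\tfrac12+\epsilon-f_i\big).$$
Then $X'\triangle Y'\subseteq X\triangle Y$. Given $(X_{<i},X'_{<i})$, the bit $X_i'$ has mean $\frac12+\frac\epsilon4$. So $X'\sim\mu_{1/2+\epsilon/4}$ exactly.

Define $Y''$ like $Y'$, but without the terms $f_i$. Its law is at most $e^t\mu_{1/2}$, and its conditional means lie in $[\frac38,\frac58]$. Conditioning on $(X,Y)$ gives $\mathrm{KL}(Y'\|Y'')\le\sum_i\mathbb Ef_i^2/15\le t$. Hence $\mathrm{KL}(Y'\|\mu_{1/2})\le2t$.

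**Hiding the other marginal.** Take an $n\times M$ matrix of fair bits and a uniform index $j\in[M]$. Replace column $j$ by $Y'$. Let $\phi$ be the density of $Y'$ relative to $\mu_{1/2}$. The density of the new matrix is the average of $\phi$ over its columns.

Split $\phi$ into its parts below and above $\Lambda=2^{d/2}$. The lower part has variance at most $\Lambda$. So the total variation distance of the matrix from uniform is at most
$$\tfrac12\sqrt{\Lambda/M}+\mathbb P(\phi(Y')>\Lambda)\le\tfrac12\sqrt{\Lambda/M}+\frac{2t+1/e}{\log\Lambda}\le\frac1{10}.$$
Here we used Markov's inequality and $\phi\log\phi\ge-1/e$.

We can therefore couple a uniform matrix with the matrix that has $X'$ in column $j$, so that with probability at least $0.9$ they differ on a set of rows in $\mathcal B^2$.

**The learning problem.** Add to both matrices a common column $0$ of independent bits with mean $\frac12+\frac\epsilon8$. Draw common fair labels $y_i$. Let coordinate $l$ of the $i$th input be $y_i$ if entry $(i,l)$ is $1$, and $-y_i$ otherwise. Relative to the uniform law on $(x,y)$, the two samples are i.i.d. with densities
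$$\mathcal D_0:\ 1+\tfrac\epsilon4yx_0,\qquad\qquad\mathcal D_j:\ (1+\tfrac\epsilon4yx_0)(1+\tfrac\epsilon2yx_j),$$
the second conditionally on $j$.

For any classifier $h$, let $h_l=\mathbb E[h(x)x_l]$ with $x$ uniform. Its two excess risks are $\frac\epsilon8(1-h_0)$ and $\frac\epsilon8(2-h_0-2h_j)$. Since $h_0+h_j\le\mathbb E|x_0+x_j|=1$, they sum to at least $\epsilon/8$. Lemma 3 gives $\mathcal E_\delta\ge\epsilon/16$. ∎

### C.3 Part (c)

Apply Theorem 2 with $d$ in place of $\kappa$ and $\epsilon=\min\{\gamma(d),\frac14\}$. Let $E$ be the resulting set and $\eta=\epsilon/(128\sqrt{\log(ed)})$.

Fix shattered points $x_1,\dots,x_d$. For $\theta\in\{-1,1\}^d$, let $\mathcal D_\theta$ pick $x_j$ uniformly and label it $\theta_j$ with probability $\frac12+\eta$. Draw the examples $Z_E$ from the uniform mixture of the laws $\mathcal D_\theta^E$. Both samples will share them.

The posterior of $\theta$ is a product measure. Call its means $m_j$. Then $\mathbb E|m_j|$ is the total variation distance between the laws of $Z_E$ given $\theta_j=1$ and given $\theta_j=-1$. By convexity and Pinsker's inequality,
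$$\mathbb E|m_j|\le\sqrt{\frac{|E|}{2d}\,\mathrm{kl}\big(\tfrac12+\eta\,\|\,\tfrac12-\eta\big)}\le\sqrt{\frac{11|E|\eta^2}{d}}<\frac14.$$
Draw $\theta$ and $\tilde\theta$ from this posterior, coupled independently across $j$ so that $\theta_j=\tilde\theta_j$ has probability $|m_j|$. With probability at least $\frac12$, they differ in at least $d/2$ coordinates.

Independently, draw $(X,Y)$ from Lemma 2(b) for $\mathcal B_E$ and bias $\eta$. With probability at least $\frac25$, we have $(X\triangle Y)\setminus E\in\mathcal B^2$. For each $i\notin E$, draw a common uniform input $x_j$ and label it as follows.

- If $\theta_j=\tilde\theta_j$, give both samples the same fresh label with the correct law.
- Otherwise, the first sample has label $\theta_j$ exactly when $i\in X$, and the second has label $\theta_j$ exactly when $i\in Y$.

Given $\theta$, the first sample has law $\mathcal D_\theta^n$. Given $\tilde\theta$, the second has law $\mathcal D_{\tilde\theta}^n$. With probability at least $\frac15>2\delta$, they differ on a set in $\mathcal B^2$ and the two excess risks of every classifier sum to at least $\eta$. Lemma 3 gives $\mathcal E_\delta\ge\eta/2$. ∎

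## D Proofs of Corollaries 2 and 3

**Corollary 2, upper bound.** By ignoring one index per source if necessary, assume $m$ is odd. Let $\mathcal Q$ consist of the sets that lack a majority in fewer than $N_0/2$ sources. Two such sets intersect in more than $2b$ sources, so $\mathcal Q$ is masking.

Under $\mu_{1/2+\epsilon}$, each source independently lacks a majority with some probability $s\le e^{-2m\epsilon^2}$. A union bound over sets of $\lceil N_0/2\rceil$ sources gives $F(\epsilon)\le(2eNs/N_0)^{\lceil N_0/2\rceil}$. Hence
$$2m\gamma(\kappa)^2\le\log(2eN/N_0)+2\kappa/N_0.$$
This suffices unless $\alpha+\sqrt{\kappa/N}$ is below a small constant. In that case, use the standard binomial estimate $s\le\frac12-c\epsilon\sqrt m$, valid for $\epsilon\sqrt m\le\frac12$. Since $N_0/(2N)=\frac12-\alpha$, Hoeffding's inequality gives $F(\epsilon)\le e^{-\kappa}$ at $\epsilon=(\alpha+\sqrt{\kappa/N})/(c\sqrt m)$.

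**Corollary 2, lower bound.** Assume $\gamma(\kappa)\le\frac14$. Let $E$ be the union of $N_0$ sources. Its complement is in $\mathcal B^2$, so the traces of quorums on $E$ pairwise intersect. At least half the subsets of $E$ are therefore not traces. By (2),
$$\kappa/30\le N_0m\,\mathrm{kl}\big(\tfrac12\,\|\,\tfrac12+\gamma(\kappa)\big)\le CN_0m\,\gamma(\kappa)^2.$$

For the second term, let $\Delta$ be the total variation distance between $m$ independent bits of means $\frac12+\epsilon$ and $\frac12-\epsilon$. Couple each source optimally and independently. If $\Delta\le2\alpha$, then at most $2b$ sources differ with probability at least $\frac12$, because a binomial median is at most the ceiling of the mean. Lemma 2 then gives $F(\epsilon)\ge\frac14$, so $\epsilon\le\gamma(2)\le60\gamma(\kappa)$.

For $\epsilon\le\frac14$, the Pinsker and Bretagnolle–Huber inequalities give $\Delta\le C\epsilon\sqrt m$ and $1-\Delta\ge\frac12e^{-Cm\epsilon^2}$. Use the first when $N_0>N/4$ and the second otherwise. In both cases, $\Delta\le2\alpha$ at $\epsilon=c\min\{1,\alpha\sqrt{\log(eN/N_0)/m}\}$. ∎

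**Corollary 3.** Every set in $\mathcal B^2$ misses a product of $r$ subsets of $[N]$, each of size at least $N/3$. There are at most $2^{rN}$ such products. The sets holding a strict majority in all of them form a masking family. Hence
$$F(\epsilon)\le2^{rN}\exp\big(-2\epsilon^2(N/3)^r\big),$$
which gives the upper bound. For the lower bound, restrict the adversary to the first stage and apply Corollary 2 with $m=N^{r-1}$. ∎

## E Proof of Theorem 2

Let $\mu=\mu_{1/2+\epsilon}$ and $T=T_{1/8}$. Put $\tau=1/(8\sqrt{\log(e\kappa)})$ and $\eta=3\tau^2$.

**Step 1: an extremal coupling.** Define
$$\Phi(\nu)=\mathrm{KL}(\nu\|\mu)-4\,\mathrm{KL}(\nu T\|\mu T).$$
By (3), $\frac12\mathrm{KL}(\nu\|\mu)\le\Phi(\nu)\le\mathrm{KL}(\nu\|\mu)$. Among the laws $\pi$ of pairs $(U,V)$ with $U\cap V\in\mathcal B^2$, choose one whose marginals minimize $\Phi(\pi_1)+\Phi(\pi_2)$. It exists by compactness.

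One candidate is the pair $(X,Y^c)$ from Lemma 2(b), conditioned on success. Both its marginals are at most $e^\kappa\mu$. Hence
$$\mathrm{KL}(\pi_1\|\mu)+\mathrm{KL}(\pi_2\|\mu)\le4\kappa.\tag{6}$$

Let $\pi'\ll\pi$. Expand all four divergences in the objective using
$$\mathrm{KL}(\lambda\|\mu)=\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\lambda\|\nu)+\int\log\frac\nu\mu\,d(\lambda-\nu).$$
The linear terms add up to the derivative at $s=0$ along $\pi+s(\pi'-\pi)$. This derivative vanishes, since small $s$ of both signs are feasible. Minimality therefore gives
$$4\sum_{l=1,2}\mathrm{KL}(\pi_l'T\|\pi_lT)\le\sum_{l=1,2}\mathrm{KL}(\pi_l'\|\pi_l).$$
Let $\nu$ be either marginal of $\pi$, and let $\lambda\ll\nu$. Form $\pi'$ by replacing this marginal with $\lambda$ and keeping the conditional law of the other set. By data processing, the right side is at most $2\,\mathrm{KL}(\lambda\|\nu)$. Thus $\mathrm{KL}(\lambda T\|\nu T)\le\frac12\mathrm{KL}(\lambda\|\nu)$.

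For a positive function $G$, the variational formula now gives
$$\log\mathbb E_\nu e^{2T\log G}\le\sup_\lambda2\big\{\mathbb E_{\lambda T}\log G-\mathrm{KL}(\lambda T\|\nu T)\big\}\le2\log\mathbb E_{\nu T}G.\tag{7}$$

**Step 2: hypercontractivity.** Draw $X\sim\nu$. Pass it through $T$ to get $X'$, and pass $X'$ through $T_\tau$ to get $X''$. For a nonempty $A\subseteq\{0,1\}^n$, let $G=T_\tau\mathbf 1_A$ and $g=TG$. We claim that, for all $x$,
$$(1+\eta)\log g(x)\le(T\log G)(x).\tag{8}$$

Let $P$ be the law of $(X',X'')$ given $X=x$. It is a product over indices. For one index, write $a,b$ for the two bits. Then
$$P(a=1\mid b)=\mathbb E_Pa+s(b-\mathbb E_Pb)\in[\tfrac5{16},\tfrac{11}{16}],\qquad s=\tau\frac{\operatorname{Var}a}{\operatorname{Var}b}\le\tau.$$

We build a law $\Gamma$ one index at a time. First draw $b$ according to $P(X''\in\cdot\mid X''\in A)$, given the earlier bits of $X''$. Say its conditional mean is $\mathbb E_Pb+\Delta$. Then draw $a$ with mean $P(a=1\mid b)-s\Delta$.

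Given the past, $a$ has mean $\mathbb E_Pa$. So $X'$ has the same law under $\Gamma$ as under $P$, while $X''\in A$ always. In the chain rule for $\mathrm{KL}(\Gamma\|P)$, drawing $b$ costs at least $2\Delta^2$, and these costs have expected sum $\log(1/g(x))$. Drawing $a$ costs at most $\frac{256}{55}\tau^2\Delta^2\le2\eta\Delta^2$. Therefore
$$\mathbb E_P\log\frac1{G(X')}\le\mathrm{KL}(\Gamma\|P)\le(1+\eta)\log\frac1{g(x)},$$
where the first inequality follows by conditioning on $X'$. This is (8).

Together, (7) and (8) give $\mathbb E_\nu g^{2+2\eta}\le\mathbb P(X''\in A)^2$. In particular,
$$\|g\|_{L^2(\nu)}\le\mathbb P(X''\in A)^{1/(1+\eta)}.\tag{9}$$

**Step 3: the exceptional set.** Let $f_i=\mathbb P(X_i=1\mid X_{<i})-\frac12-\epsilon$ and $\sigma_i=\|f_i\|_{L^2(\nu)}$. By (6) and Pinsker's inequality, the sum of $\sigma_i^2$ over all indices and both marginals is at most $2\kappa$. Let $E$ contain the indices with $\sigma_i>\epsilon/6$ for at least one marginal. Then $|E|\le72\kappa/\epsilon^2$.

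Let $m_i=\mathbb E[f_i\mid X''_{<i}]$. For the event $A=\{m_i<-t\}$ with $t>0$, inequality (9) gives
$$t\,\mathbb P(A)\le|\mathbb E f_ig|\le\sigma_i\,\mathbb P(A)^{1/(1+\eta)}.$$
So $\mathbb P(m_i<-t)\le(\sigma_i/t)^r$, where $r=1+1/\eta\ge2+20\log(e\kappa)$. For $i\notin E$, it follows that
$$\mathbb E\big(-m_i-\tfrac\epsilon2\big)_+^2\le\int_{\epsilon/2}^\infty2t\,(\sigma_i/t)^r\,dt\le3^{2-r}\sigma_i^2.\tag{10}$$

**Step 4: comparison with a product measure.** Given $X''_{<i}$, the bit $X_i''$ has mean $q_i=\frac12+\frac\tau8(\epsilon+m_i)$. Put $q=\frac12+\frac{\tau\epsilon}{16}$.

Construct a set $W\subseteq X''\cup E$ with fresh randomness. Include each $i\in E$ with probability $q$, and each $i\in X''\setminus E$ with probability $\min\{1,q/q_i\}$. Given the past of $X''$ and $W$, an index $i\notin E$ is included with probability $\min\{q,q_i\}$. The chain rule, convexity and (10) give
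$$\mathrm{KL}(W\|\mu_q)\le\sum_{i\notin E}\frac{\mathbb E(q-q_i)_+^2}{q(1-q)}\le2\kappa\,3^{2-r}\le\frac1{50}.$$
By Pinsker's inequality, every upward closed $\mathcal Q$ satisfies
$$\mathbb P(X''\cup E\in\mathcal Q)\ge\mu_q(\mathcal Q)-\tfrac1{10}.\tag{11}$$
This holds for both marginals of $\pi$.

Finally, draw $(U,V)\sim\pi$. At each index, keep both bits with probability $\tau/8$, and otherwise replace them by a fair bit and its complement. The resulting sets $U'',V''$ have the two laws considered in (11), and $U''\cap V''\subseteq U\cap V$.

If $\mathcal Q$ is upward closed and masking for $\mathcal B_E$, then $U''\cup E$ and $V''\cup E$ cannot both belong to it. Hence $2(\mu_q(\mathcal Q)-\frac1{10})\le1$, which gives $\mu_q(\mathcal Q^c)\ge\frac25$. ∎

## F Proof of Theorem 3

**Upper bounds.** The learner outputs any $h\in\mathcal H$ with $L_h(S)\in\mathcal B$. The target is such a hypothesis, and any such $h$ has $L_h(S')\in\mathcal B^2$. Let $\Omega$ be the event that some $h$ with $\mathcal R(h)\ge\epsilon$ has $L_h(S')\in\mathcal B^2$. We bound $\mathbb P(\Omega)$ in two ways.

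First let $\beta=\mu_{\epsilon/2}(\mathcal B^2)$, and draw an independent sample $S''$. On $\Omega$, fix a witness $h$. Then
$$\mathbb E_{S''}\,\mu_{L_h(S'')/2}(\mathcal B^2)=\mu_{\mathcal R(h)/2}(\mathcal B^2)\le\beta.$$
By Markov's inequality and monotonicity, with probability at least $\frac12$ the vector $w=(L_h(S')+L_h(S''))/2$ satisfies $\mu_w(\mathcal B^2)\le2\beta$.

Now swap $S_i'$ and $S_i''$ independently with probability $\frac12$. For each hypothesis, this preserves $w$ and gives $L_h(S')$ the law $\mu_w$. By Sauer's lemma, there are at most $(2n+1)^d$ loss patterns on the two samples. Hence $\mathbb P(\Omega)\le4(2n+1)^d\beta$. This is at most $\delta$ for
$$\epsilon=2\zeta\big(d\log(2n+1)+\log(4/\delta)\big)\le C\zeta(\kappa)\log(en),$$
unless $\epsilon>1$, in which case the bound is trivial.

For the second bound, let $p=2\zeta(v+\log(1/\delta))$ and $\epsilon=5\sqrt{2p}$. We may assume $\epsilon\le1$ and $\mathbb P(\Omega)>0$. Apply Lemma 1 with $a=p/\epsilon$ to the functions
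$$u_h=\frac{\epsilon}{\mathcal R(h)}\big(\ell_h-\mathcal R(h)\big),\qquad\mathcal R(h)\ge\epsilon.$$
Let $Z$ be $S'$ conditioned on $\Omega$, and let $u$ come from a witness. Since $p+au_h=p\,\ell_h/\mathcal R(h)$, the set $Y\cap I$ is contained in $L_h(Z)$ and so lies in $\mathcal B^2$. Under the reference measure, this set has law $\mu_{p/2}$. Data processing gives
$$v+\log\frac1\delta\le\log\frac1{\mu_{p/2}(\mathcal B^2)}\le v+\log\frac1{\mathbb P(\Omega)}.$$
Thus $\mathbb P(\Omega)\le\delta$, with $\epsilon\le C\sqrt{\zeta(\kappa)}$.

**Lower bound.** Let $p=\zeta(d/8)$, and draw $B$ from $\mu_p$ conditioned on $\mathcal B^2$. Then $\mathrm{KL}(B\|\mu_p)\le d/8$. Let $q_i$ be the conditional probability that $i\in B$, given the earlier indices. Using common uniform variables, couple $B$ sequentially with $W\sim\mu_{p/2}$. For $q\le p$ we have $\mathrm{kl}(q\|p)\ge(p-q)^2/(2p)\ge p/2-q$. Hence
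$$\mathbb E|W\setminus B|=\sum_i\mathbb E(p/2-q_i)_+\le d/8\le(d-1)/4.$$

Take $d$ shattered points. At indices outside $W$, place the first point, with a fixed label. At indices in $W$, place independent uniform choices among the other $d-1$ points. Let $\theta$ be a uniform labelling of these $d-1$ points. Obtain $\tilde\theta$ by flipping the label of each one that does not occur at an index in $W\setminus B$.

Each labelling is uniform and independent of the inputs, so each produces an i.i.d. realizable sample. The two samples differ only inside $B$. With probability at least $\frac12$, at least half the labels are flipped, and the two targets then disagree on mass at least $p/4$. Lemma 3 gives $\mathcal E_\delta^{\rm re}\ge p/8\ge\zeta(d)/64$.

For the confidence term, use one rare point of mass $p=\zeta(\log\frac1{3\delta})$, with its two possible labels. Its set of occurrences lies in $\mathcal B^2$ with probability at least $3\delta$. Lemma 3 gives $\mathcal E_\delta^{\rm re}\ge p\ge\zeta(\log(1/\delta))/2$. Since $\zeta(\kappa)\le2\max\{\zeta(d),\zeta(\log(1/\delta))\}$, the lower bound follows. ∎
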